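# Sample Reuse in Off-Policy Natural Actor-Critic: Early Stopping and Adaptive Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy natural actor-critic (NAC) when every policy is evaluated on the same trajectory, a question raised by Khodadadian, Chen and Maguluri. The cost of this reuse depends on how long the algorithm is trained. With early stopping and a smooth critic, a trajectory of length $\tilde{\mathcal O}(M_{\min}^{-1}\epsilon^{-2})$ gives an $\epsilon$-optimal last iterate, where $M_{\min}$ is the smallest stationary probability of a state-action pair. With longer training, the algorithm can overfit its own buffer. For $Q$-trace, multi-step Retrace and multi-step Tree Backup, we construct tabular MDPs on which, after polynomially many iterations, the error stays larger by a factor $\sqrt{|\mathcal S|}$ forever. In particular, for one-step $Q$-trace with uniform coverage and small $\epsilon$, early stopping needs $\tilde{\mathcal O}(|\mathcal S|\epsilon^{-2})$ samples, while unlimited training needs $\tilde\Theta(|\mathcal S|^2\epsilon^{-2})$.

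## 1 Introduction

An actor-critic algorithm solves a Markov Decision Process (MDP) by alternating between two steps. The critic estimates the value of the current policy, and the actor improves the policy using that estimate. An off-policy critic can evaluate any policy from data generated by one behavior policy. Practical methods such as ACER [19] therefore store their data and replay them many times, using multi-step importance-weighted returns.

*Sample Reuse.* Khodadadian, Chen and Maguluri [10] proved an $\tilde{\mathcal O}(\epsilon^{-3})$ sample complexity for off-policy NAC, with a new piece of trajectory for each policy. They observed that reusing one piece would reduce the count to $\tilde{\mathcal O}(\epsilon^{-2})$, but reported an experiment in which reuse prevented convergence.

The difficulty is that every policy after the first depends on the data used to evaluate it. A union bound over all policies handles this dependence, but multiplies the sample size by the dimension of the policy space. We ask whether NAC really pays this factor. Table 1 summarizes the answer.

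**Table 1.** Sample complexity with one-step $Q$-trace, two actions, fixed discount factor and mixing time, and $M_{\min}\asymp 1/|\mathcal S|$.

| Data and training | Sample complexity | Reference |
|---|---|---|
| New samples for each policy | $\tilde{\mathcal O}(\lvert\mathcal S\rvert^3\epsilon^{-3})$ | [10] |
| One buffer, early stopping | $\tilde{\mathcal O}(\lvert\mathcal S\rvert\epsilon^{-2})$ | Theorem 2.1 |
| One buffer, unlimited training, small $\epsilon$ | $\tilde\Theta(\lvert\mathcal S\rvert^2\epsilon^{-2})$ | Proposition 2.1, Theorem 2.2 |

### 1.1 Main Contributions

*Replay Can Cause Overfitting.* We prove that reuse costs NAC a factor $|\mathcal S|$ in the worst case. The example has no function approximation and no truncation bias. The critic is solved exactly, the initial policy is uniform, and the same MDP works for all stepsizes in a wide range. To our knowledge, this is the first proof that replay alone increases the sample complexity of a tabular actor-critic algorithm by a polynomial factor.

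*Early Stopping Removes This Cost.* For smooth critics, we show that NAC with replay follows exact natural policy gradient (NPG) until it reaches statistical accuracy. This needs no sample splitting, added noise or regularizer. It holds even when each state-action pair has far fewer than $|\mathcal S|$ samples.

*A Generalization Bound for Holomorphic Algorithms.* The positive result rests on a bound for sample averages whose integrands depend holomorphically on other sample averages. Its dependence on the number of averages, and hence on the number of adaptive rounds, is logarithmic.

### 1.2 Related Work

*Actor-critic with new samples.* The rate of [10] has been improved to $\tilde{\mathcal O}(\epsilon^{-2})$ [6, 9]. With a generative model, a finite-horizon version of NPG is nearly minimax optimal [4]. These algorithms keep drawing new samples. Our upper bound does not improve their exponent of $\epsilon$. It shows that the exponent survives complete reuse without an extra dimension factor.

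*Policy optimization with reuse.* Reuse of a fixed number of recent batches is analyzed in [11]. Adaptive reuse in offline actor-critic [21] and in PPO [18] is handled by uniform convergence. For model-based estimates, evaluating all policies simultaneously costs a factor $|\mathcal S|$ [20], yet the optimal policy of the empirical MDP does not pay it [2]. A lower bound for uniform convergence therefore does not imply that an algorithm overfits.

*Adaptive data analysis.* An adversarial analyst can overfit a reused sample [5, 7], whereas certain analysts with stable dynamics generalize better [22]. The closest analogues of our lower bound concern full-batch gradient descent in stochastic convex optimization [3, 12].

*Techniques.* Our construction makes NAC carry out a selection attack in the spirit of [5]. Circuits were embedded in policy iteration in [8], for computational hardness. Our circuit is driven by sampling noise. Our stability estimate uses a discrete form of the identity between the NPG flow and the entropy regularization path [13].

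Section 2 presents the algorithm and the results, Section 3 sketches the proofs, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Natural Actor-Critic with Replay: Algorithm and Finite-Sample Bounds

### 2.1 Background

Consider a finite MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with $|\mathcal A|\ge2$ and rewards in $[-1,1]$. Let $H=1/(1-\gamma)$. We use the standard notation $V^\pi,Q^\pi,V^*,Q^*$, and write $P_\pi$ for the transition matrix on state-action pairs. Vector and matrix norms are $\ell_\infty$ norms. The positive constants $c,C$ may change from line to line.

**Assumption 2.1.** The behavior policy $\pi_b$ is strictly positive. Its state chain is irreducible and aperiodic, and starts from its stationary distribution $\mu_b$.

Fix $n\ge1$. The buffer consists of the windows $X_k=(S_k,A_k,\dots,S_{k+n},A_{k+n})$, $0\le k<K$, of one trajectory. Define
$$M(s,a)=\mu_b(s)\pi_b(a|s),\qquad M_{\min}=\min_{s,a}M(s,a),\qquad N=KM_{\min}.$$
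Thus $N$ is the expected number of visits to the rarest pair. If $t_{\rm mix}$ is the mixing time of the state chain, the window chain has mixing time at most $t_0=t_{\rm mix}+n+1$.

### 2.2 Off-Policy Critics on a Fixed Buffer

Let $\rho_\pi=\pi/\pi_b$, and fix a truncation level $\bar c\ge1$. The $n$-step temporal difference of a window $x$ is
$$D(\pi,Q;x)=\sum_{l=0}^{n-1}\gamma^l\Big(\prod_{j=1}^{l}c_\pi(s_j,a_j)\Big)\big[R(s_l,a_l)+\gamma U(s_{l+1},a_{l+1})-Q(s_l,a_l)\big].$$
We consider the following critics.

| Critic | Trace $c_\pi(s,a)$ | Target $U(s,a)$ |
|---|---|---|
| $Q$-trace [10] | $\min(\bar c,\rho_\pi)$ | $\rho_\pi(s,a)Q(s,a)$ |
| Soft $Q$-trace | $\bar c\rho_\pi/(\bar c+\rho_\pi)$ | $\rho_\pi(s,a)Q(s,a)$ |
| Retrace [14] | $\min(1,\rho_\pi)$ | $\sum_{a'}\pi(a'\mid s)Q(s,a')$ |
| Tree Backup [17] | $\pi(a\mid s)$ | $\sum_{a'}\pi(a'\mid s)Q(s,a')$ |

We call the first two critics *sampled* and the last two *expected*. The ratio in the target is not truncated, so there is no truncation bias. A critic is *smooth* if $n=1$, or if it is soft $Q$-trace or Tree Backup.

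Put $\bar\rho=1/\min_{s,a}\pi_b(a|s)$ for sampled critics, and $\bar\rho=\bar c=1$ for expected critics. Then
$$|D(\pi,Q;x)|\le b(1+\|Q\|),\qquad b=(1+\bar\rho)\,n\,\bar c^{\,n-1}.$$

The critic returns the solution $\hat Q^\pi$ of the linear system
$$\sum_{k<K:\ (S_k,A_k)=(s,a)}D(\pi,Q;X_k)=0\qquad\text{for all }(s,a),\tag{1}$$
and returns $0$ if the system is singular. This is the fixed point of the TD update averaged over the buffer. The critic of [10] instead makes one pass with a constant stepsize. Using (1) separates the effect of reuse from the optimization error of the critic.

### 2.3 The Algorithm

**Algorithm 1** (Off-Policy NAC with Replay). Let $\pi_0$ be uniform. For $t=0,1,\dots$:

1. *Critic update:* compute $\hat Q^{\pi_t}$ from (1), always on the same buffer.
2. *Actor update:* set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta\hat Q^{\pi_t}(s,a))$.

Let $\pi_t^\circ$ denote exact NPG, which uses the true $Q$-function in step 2. After rescaling the rewards, [1, Theorem 5.3] states that for $t\geq1$,
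$$\|V^*-V^{\pi_t^\circ}\|\le\frac{H\log|\mathcal A|}{\beta t}+\frac{2H^2}{t}.\tag{2}$$

### 2.4 Finite-Sample Guarantees

Let $\delta\in(0,1/2)$ and $L=\log(KT|\mathcal S||\mathcal A|/\delta)$.

**Theorem 2.1** (Early stopping). *There are universal constants $c,C$ with the following property. Suppose that Assumption 2.1 holds, the critic is smooth, $\beta T\ge1$, and*
$$\beta\le\frac{c}{H^4\log|\mathcal A|\,\log(eT)},\qquad N\ge C\,t_0\,b^2H^8(\beta T)^2L^5 .$$
*Then, with probability at least $1-\delta$, for all $1\le t\le T$,*
$$\max_{s,a}\Big|\frac{\pi_t(a|s)}{\pi_t^\circ(a|s)}-1\Big|\le\frac{1-\gamma}{6}\qquad\text{and}\qquad\|V^*-V^{\pi_t}\|\le2\|V^*-V^{\pi_t^\circ}\| .$$

Replay is therefore safe until $\beta T$ is about $\sqrt N$. At that time the error is about $N^{-1/2}$. For longer runs, uniform convergence gives the following standard type of bound.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds and $N\ge Ct_0b^2H^4|\mathcal S||\mathcal A|L_0$, where $L_0=\log(K|\mathcal S||\mathcal A|/\delta)$. For each of the four critics, with probability at least $1-\delta$, all $\beta$, $T$ and initial distributions $\mu$ satisfy*
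$$\frac1T\sum_{t<T}\big(V^*(\mu)-V^{\pi_t}(\mu)\big)\le\underbrace{\frac{H\log|\mathcal A|}{\beta T}+\frac{2H^2}{T}}_{\text{Error in the actor}}+\underbrace{CbH^5\sqrt{\frac{t_0|\mathcal S||\mathcal A|L_0}{N}}}_{\text{Error in the critic}} .$$

Our main result shows that the factor $|\mathcal S|$ in this bound cannot be removed.

**Theorem 2.2** (Overfitting). *Fix $\gamma\in(0,1)$, $n$ and $\bar c$. Take a sampled critic with $n\ge1$, or an expected critic with $n\ge2$. There are constants $c,C$, depending only on these choices, with the following property.*

*For every $|\mathcal S|\ge C$ and $K\ge|\mathcal S|^C$, there exist an MDP with $|\mathcal S|$ states and two actions, a behavior policy satisfying Assumption 2.1 with $t_{\rm mix}\le C$, and a distribution $\mu$, such that with probability at least $0.9$,*
$$V^*(\mu)-V^{\pi_t}(\mu)\ge c\sqrt{\frac{|\mathcal S|}{N}}\qquad\text{for all }\ 0<\beta\le N^{1/4}\ \text{ and all }\ t\ge\frac{|\mathcal S|^C\sqrt N}{\beta}.$$
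*When $n=1$, the behavior policy is uniform and $M_{\min}\ge c/|\mathcal S|$.*

*The Excluded Critic.* An expected critic with $n=1$ evaluates policies exactly in the empirical MDP. NAC then converges to the optimal value of that MDP, so it is a model-based method of the kind studied in [2]. Every other critic in Section 2.2 overfits.

*The Error First Falls and Then Rises.* Take one-step $Q$-trace or multi-step Tree Backup, and let $\beta=c/\log K$. Both theorems apply to the MDP of Theorem 2.2. Within a single run, the error falls to $\mathcal O(N^{-1/2}\log^3K)$. It later stays above $c\sqrt{|\mathcal S|/N}$, which is much larger when $K$ is polynomial in a large $|\mathcal S|$.

### 2.5 Sample Complexity Analysis

Choosing $\beta T\asymp H\log|\mathcal A|/\epsilon$ in Theorem 2.1 and using (2) gives the following.

**Corollary 2.1.** *For a smooth critic and $\epsilon\le1$, the last iterate is $\epsilon$-optimal with high probability for a suitable choice of $\beta$, $T$ and*
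$$K=\tilde{\mathcal O}\big(t_0b^2(1-\gamma)^{-10}M_{\min}^{-1}\epsilon^{-2}\big).$$

**Corollary 2.2.** *Fix $\gamma$. Consider one-step $Q$-trace on two-action MDPs with uniform $\pi_b$, $t_{\rm mix}\le C$ and $M_{\min}\ge c/|\mathcal S|$. Require accuracy $\epsilon\le1$ with probability at least $2/3$.*

1. *With early stopping, $K=\tilde{\mathcal O}(|\mathcal S|\epsilon^{-2})$ suffices.*
2. *For the average error as $T\to\infty$, $K=\tilde{\mathcal O}(|\mathcal S|^2\epsilon^{-2})$ suffices. If $|\mathcal S|$ is large and $\epsilon\le|\mathcal S|^{-C}$, then $K=\lfloor c|\mathcal S|^2\epsilon^{-2}\rfloor$ does not.*

Part 1 follows from Corollary 2.1. Part 2 follows from Proposition 2.1, Theorem 2.2 and $N\le K/|\mathcal S|$.

## 3 Proof Sketch of the Main Results

Let $\hat\nu$ and $\nu$ be the empirical and stationary laws of the windows. For a pair $i=(s,a)$, define the noise
$$\zeta(\pi,Q)(i)=\frac1{M(i)}\sum_{x\text{ starting at }i}(\hat\nu-\nu)(x)\,D(\pi,Q;x).$$
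Let $\mathcal K_\pi((s,a),(s',a'))=\gamma P(s'|s,a)\pi_b(a'|s')c_\pi(s',a')$ and $G_\pi=(\sum_{l<n}\mathcal K_\pi^l)^{-1}$. The noise acts as a policy-dependent perturbation of the reward.

**Lemma 3.1.** *We have $\|G_\pi\|\le2H$, and (1) is equivalent to*
$$Q=R+\gamma P_\pi Q+G_\pi\zeta(\pi,Q).\tag{3}$$

### 3.1 Proof Sketch of Theorem 2.1

We replace the noise by a free complex array $z=(z_0,\dots,z_{T-1})\in\mathbb C^d$, where $d=T|\mathcal S||\mathcal A|$. Starting from $\theta_0=0$, define
$$\pi_t=\operatorname{softmax}(\theta_t),\qquad Q_t=(I-\gamma P_{\pi_t})^{-1}(R+G_{\pi_t}z_t),\qquad\theta_{t+1}=\theta_t+\beta Q_t.\tag{4}$$
The choice $z=0$ gives exact NPG, whose quantities carry the superscript $\circ$.

**Proposition 3.1.** *Under the conditions of Theorem 2.1, the recursion (4) is well defined and holomorphic on $\|z\|<r:=c/(H^3\beta T)$. On this set,*
$$|\pi_t/\pi_t^\circ-1|\le\frac{3}{20H}\quad(t\le T),\qquad|D(\pi_t,Q_t;x)|\le5bH\quad(t<T).$$

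The actual run solves $z_t=\zeta(\pi_t(z),Q_t(z))$. We must show that this solution lies in the polydisc, even though $\hat\nu$ need not be close to $\nu$ in total variation.

Let $\mathcal Y$ be a finite set with positive weights $w$. For a complex measure $\xi$ on $\mathcal Y$, put $\|\xi\|_w=\sum_yw(y)|\xi(y)|$. On $\mathcal Y^q$ we use product weights.

**Proposition 3.2.** *Let each $F(\cdot,y)$ be a holomorphic map from $\{z\in\mathbb C^d:\|z\|<r\}$ to $\mathbb C^d$ with $\|F(z,y)\|\le w(y)$. Write $\xi F(z)=\sum_y\xi(y)F(z,y)$. Let $\hat\xi$ be a random real signed measure with $\|\hat\xi\|_w\le Wr$, where $W\ge1$, and let $L_1=\log(2dW/\delta)$. Suppose that for some $\sigma\le cr/L_1$,*
$$\|\mathbb E\,\hat\xi^{\otimes q}\|_w\le(\sigma^2q)^{q/2}\qquad\text{for all even }q\le CL_1^2 .$$
*Then, with probability at least $1-\delta$, there is $z$ with $\|z\|\le r/2$ such that $z=\hat\xi F(z)$ and $I-\hat\xi F'(z)$ is invertible.*

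The proof takes a von Mises expansion of the solution in powers of $\hat\xi$ and truncates it at logarithmic order. The Schwarz lemma shows that the truncation almost solves the equation, and Newton's method gives an exact solution nearby.

### 3.2 Proof Sketch of Theorem 2.2

Suppose that a pair leads to a state whose two actions are almost tied, with log-odds $\vartheta$. We arrange that the noise at this pair is $J\varphi(\vartheta)/\sqrt N$, where
$$\varphi(\vartheta)=\tanh\frac\vartheta2\ \ \text{(sampled critics)},\qquad\min\Big(1,\frac2{1+e^{-\vartheta}}\Big)\ \ \text{(Retrace)},\qquad\frac1{1+e^{-\vartheta}}\ \ \text{(Tree Backup)}.$$
The *gain* $J$ is random, but replay keeps it fixed during the run. The actor adds up this noise over time. The MDP can route the resulting sums to other states, so NAC behaves like a programmable circuit.

Our circuit has $2m+2$ *switches*: a clock, a regulator, $m$ memories and $m$ probes. The clock, regulator and memories have gains $J_{\rm c},J_{\rm r},J_j$ and *registers* $B_{\rm c},B_{\rm r},B_j$. The probes have gains $g_j$ and share one register $Z$. Let $\eta=m^{-50}$, $0<h_1\le\eta$ and $\tau_t=th_1$. Registers start at zero and obey
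$$B(t+1)=B(t)+h_1J\varphi(\vartheta(t)),\qquad Z(t+1)=Z(t)+h_1\sum_{j=1}^mg_j\varphi(\vartheta_{\text{probe }j}(t)).\tag{5}$$

An *expression* is a function of $\tau$ and the registers, formed by a bounded number of sums, maxima, and multiplications by reals of modulus at most $m^C$.

**Proposition 3.3.** *Fix $c_0>0$ and let $m$ be large. Each switch can be assigned an expression $F$, not depending on the gains, such that the following holds. Suppose that*

- *(G1) $J_{\rm c},J_{\rm r}\in[3,4]$, and at least $c_0m$ indices $j$ have $J_j\ge3$ and $g_j\ge3$;*
- *(G2) $|J_j|,|g_j|\le m$ for all $j$, and $|\sum_jg_j|\le m^{3/4}$.*

*Suppose also that every switch satisfies*
$$|\vartheta(t)-F(\tau_t,\text{registers at time }t)|\le\eta(1+\tau_t)\qquad\text{whenever }\tau_t\ge\eta.\tag{6}$$
*Then $Z(t)\ge c_0m\tau_t$ whenever $\tau_t\ge2m^5$.*

The circuit tests the probes one at a time, records which ones increase $Z$, and finally turns those on together. In the MDP, one pair leads to a uniformly random probe, and its noise is $\sum_jg_j\varphi(\vartheta_{\text{probe }j})/\sqrt{mN}$. After the selection, this noise has order $\sqrt{m/N}$. The actor then prefers an action that is worse by the same order.

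## 4 Conclusion and Future Work

The cost of sample reuse in off-policy NAC depends on the training time. For smooth critics, there is no extra dimension factor up to $\beta T\approx\sqrt N$. Training longer by a polynomial factor in $|\mathcal S|$ can cost a factor $|\mathcal S|$ in samples.

The lower bound is a worst-case construction with large exponents, and we do not claim that it explains the small experiment in [10]. For $n\ge2$, it uses a behavior policy with some rare actions. It remains open whether early stopping also protects multi-step critics with hard truncation, and whether constant error can occur when $N$ is of order $|\mathcal S|$.

## Appendix A. The Critic

We use the following consequence of Paulin's Bernstein inequality [16, Section 3]. Consider a stationary finite chain with mixing time at most $t_0$. Let $|f|\le f_{\max}$, $\operatorname{Var}f\le v$, $k\ge t_0$ and $\lambda\ge1$. With probability at least $1-2e^{-\lambda}$,
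$$\Big|\frac1k\sum_{j<k}f(X_j)-\mathbb Ef\Big|\le C\Big(\sqrt{\frac{vt_0\lambda}{k}}+\frac{f_{\max}t_0\lambda}{k}\Big).\tag{7}$$

### A.1 Proof of Lemma 3.1

Since $c_\pi\le\rho_\pi$, we have $\|\mathcal K_\pi\|\le\gamma$. Hence $G_\pi=(I-\mathcal K_\pi)(I-\mathcal K_\pi^n)^{-1}$ has norm at most $2H$.

Given the first pair of a window, the $l$-th term of $D$ has mean $\mathcal K_\pi^l(R+\gamma P_\pi Q-Q)$. Dividing (1) by $KM(s,a)$ therefore gives $G_\pi^{-1}(R+\gamma P_\pi Q-Q)+\zeta(\pi,Q)=0$. ∎

### A.2 Proof of Proposition 2.1

Fix $i$, $\pi$ and $\|Q\|\le1$. Then $\zeta(\pi,Q)(i)$ is a centered average to which (7) applies, with $f_{\max}=2b/M(i)$ and $v=4b^2/M(i)$. It is $K^C$-Lipschitz in $(\pi,Q)$. A union bound over a net of size $K^{C|\mathcal S||\mathcal A|}$ gives
$$\sup_{\pi,\ \|Q\|\le1}\|\zeta(\pi,Q)\|\le e_0:=Cb\sqrt{t_0|\mathcal S||\mathcal A|L_0/N}.$$

The linear part of $\zeta(\pi,\cdot)$ thus has norm at most $2e_0$. Equation (3) reads $Q=Q^\pi+(I-\gamma P_\pi)^{-1}G_\pi\zeta(\pi,Q)$. Its right side is a contraction with factor $4H^2e_0\le1/2$. Therefore $\|\hat Q^\pi-Q^\pi\|\le12H^3e_0$ for all $\pi$.

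The proof of [10, Proposition 3.2] is pathwise. For rewards in $[-1,1]$, it bounds the average gap by
$$\frac{H\log|\mathcal A|}{\beta T}+\frac{2H^2}T+4H^2\max_{t<T}\|\hat Q^{\pi_t}-Q^{\pi_t}\|.$$
Substitution finishes the proof. ∎

## Appendix B. Early Stopping

### B.1 Proof of Proposition 3.1

Write $\langle\cdot,\cdot\rangle$ for the bilinear sum over actions at each state. Define
$$\omega=\frac1{20H},\qquad\Delta_k=\theta_k-\theta_k^\circ,\qquad V_k=\langle\pi_k,Q_k\rangle,\qquad A_k=Q_k-V_k,\qquad a_k=\|\langle\pi_k^\circ,|A_k^\circ|\rangle\|.$$
Since $\langle\pi_k^\circ,A_k^\circ\rangle=0$ and $A_k^\circ\le V^*-V_k^\circ$, inequality (2) gives
$$a_k\le2\|V^*-V_k^\circ\|,\qquad\beta\sum_{k<T}a_k\le CH\log|\mathcal A|\,\log(eT).\tag{8}$$

We prove $\|\Delta_k\|\le\omega$ by induction. Assume it for $k\le t<T$. Then $|\pi_k/\pi_k^\circ-1|\le3\omega$. For soft $Q$-trace and Tree Backup,
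$$|c_{\pi_k}|\le\frac{1+3\omega}{1-3\omega}\,c_{\pi_k^\circ}\le(1+8\omega)c_{\pi_k^\circ}.$$
For $n=1$, no trace appears. Since $\gamma(1+8\omega)\le1-1/(2H)$, Neumann series give
$$\|(I-\gamma P_{\pi_k})^{-1}\|\le2H,\qquad\|G_{\pi_k}\|\le4H.$$
So $Q_k$ is holomorphic, $\|Q_k\|\le4H$, and $|D(\pi_k,Q_k;x)|\le5bH$. We also obtain the preliminary bound $\|\Delta_{t+1}\|\le\omega+5\beta H\le2\omega$.

Subtracting the two Bellman equations gives
$$Q_k-Q_k^\circ=(I-\gamma P_{\pi_k})^{-1}\big(G_{\pi_k}z_k+\gamma P\langle\pi_k-\pi_k^\circ,A_k^\circ\rangle\big).$$
Hence both $\|Q_k-Q_k^\circ\|$ and $\|\langle|\pi_k|,|A_k|\rangle\|$ are at most $C(a_k+H^2r)$.

Using principal logarithms, define
$$\kappa_k=\log\langle\pi_k,e^{\beta A_k}\rangle,\qquad\ell_k=\log\langle\pi_k^\circ,e^{\Delta_k}\rangle.$$
Because $\langle\pi_k,A_k\rangle=0$ and $\|A_k\|\le CH$, Taylor's formula gives
$$\|\kappa_k\|+\|\kappa_k^\circ\|\le C\beta^2H(a_k+H^2r).$$

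Next, $e^{\ell_k}=\sum_ae^{\theta_k}/\sum_ae^{\theta_k^\circ}$ implies
$$\ell_{k+1}-\ell_k=\beta(V_k-V_k^\circ)+\kappa_k-\kappa_k^\circ .$$
Both sides have modulus less than one, so no multiple of $2\pi i$ appears. Summing the identities $Q_k-Q_k^\circ=G_{\pi_k}z_k+\gamma P(V_k-V_k^\circ)$ now gives
$$\Delta_{t+1}=\beta\sum_{k\le t}G_{\pi_k}z_k+\gamma P\ell_{t+1}-\gamma P\sum_{k\le t}(\kappa_k-\kappa_k^\circ).$$

Put $x=\|\Delta_{t+1}\|\le2\omega$. Then $\|\ell_{t+1}\|\le-\log(2-e^x)\le x+2x^2\le(1+4\omega)x$. Together with (8), this yields
$$\frac{x}{2H}\le4H\beta Tr+C\beta H\big(H\log|\mathcal A|\,\log(eT)+H^2\beta Tr\big).$$
The choices of $r$ and $\beta$ give $x\le\omega$ when their constants are small enough. ∎

### B.2 Proof of Proposition 3.2

Rescale so that $r=1$. On $\|z\|\le1/2$, Cauchy's estimates give $\|F'(z,y)\|\le2w(y)$ and $\|F''(z,y)\|\le Cw(y)$.

*Step 1: Small measures.* If $\|\xi\|_w<1/8$, then $\xi F$ is a contraction of the ball $\|z\|\le1/2$ into itself. Its fixed point $\Psi(\xi)$ and the matrix $\Gamma(\xi)=(I-\xi F'(\Psi(\xi)))^{-1}$ are holomorphic in $\xi$. Their entries are bounded by $2$, and $\Psi(0)=0$, $\Gamma(0)=I$.

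*Step 2: Taylor terms.* Let $f_k$ be the degree-$k$ Taylor term of one of these entries. Cauchy's estimate and polarization, whose constant is $k^k/k!\le e^k$, give
$$f_k(\xi)=\sum_{y_1,\dots,y_k}\phi(y_1,\dots,y_k)\prod_j\xi(y_j),\qquad|\phi|\le2(8e)^k\prod_jw(y_j).$$

Choose an integer $k_1$ and an even integer $p$, both large constant multiples of $L_1$ up to rounding. The moment $\mathbb E|f_k(\hat\xi)|^p$ is the integral of $\phi^{\otimes p/2}\otimes\bar\phi^{\otimes p/2}$ against $\mathbb E\hat\xi^{\otimes kp}$. Hence, for $1\le k\le k_1$,
$$(\mathbb E|f_k(\hat\xi)|^p)^{1/p}\le2\big(8e\sigma\sqrt{k_1p}\big)^k\le e^{-1}100^{-k}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, all these terms satisfy $|f_k(\hat\xi)|\le100^{-k}$. We work on this event.

*Step 3: An approximate solution.* Let $\psi(\lambda)$ and $\tilde\Gamma(\lambda)$ be the degree-$k_1$ Taylor polynomials of $\Psi(\lambda\hat\xi)$ and $\Gamma(\lambda\hat\xi)$ at $\lambda=0$. For $|\lambda|\le2$, Step 2 gives $\|\psi(\lambda)\|\le1/8$ and $\|\tilde\Gamma(\lambda)\|\le2d$. Consider the residuals
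$$\psi(\lambda)-\lambda\hat\xi F(\psi(\lambda))\qquad\text{and}\qquad I-\tilde\Gamma(\lambda)\big(I-\lambda\hat\xi F'(\psi(\lambda))\big).$$
They are holomorphic on this disc, bounded by $CdW$, and vanish to order $k_1+1$ at zero. By the Schwarz lemma, their norms at $\lambda=1$ are at most $CdW2^{-k_1}$.

*Step 4: An exact solution.* Consider the map $z\mapsto z-\tilde\Gamma(1)(z-\hat\xi F(z))$ on the ball of radius $c/(dW)$ around $\psi(1)$. By Step 3 and the bound on $F''$, its derivative has norm at most $1/2$. It moves the center by at most $Cd^2W2^{-k_1}$, which is less than half the radius. It therefore has a fixed point $z$.

The derivative bound also shows that $\tilde\Gamma(1)(I-\hat\xi F'(z))$ is invertible. Both factors are thus invertible, and $z=\hat\xi F(z)$. ∎

### B.3 Proof of Theorem 2.1

Split the windows into $B$ consecutive blocks $Y_1,\dots,Y_B$ with lengths in $[\ell,2\ell]$, where $\ell=\lceil Ct_0L^3/M_{\min}\rceil$. Let $n_i(y)$ count the windows of a block $y$ that start at $i$. Define
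$$\hat\xi=\frac1B\sum_j\big(\delta_{Y_j}-\operatorname{law}(Y_j)\big),\qquad w(y)=5bH\max_i\frac{Bn_i(y)}{KM(i)},$$
$$F(z,y)_{t,i}=\frac{B}{KM(i)}\sum_{x\in y\text{ starting at }i}D(\pi_t(z),Q_t(z);x).$$
By Proposition 3.1, $F$ is holomorphic and bounded by $w$. Moreover, $(\hat\xi F(z))_t=\zeta(\pi_t(z),Q_t(z))$. We always have $w\le10bH/M_{\min}$, so we may take $W=K^C$ and $L_1\le CL$.

*The moment condition.* Let $q\le CL^2$ be even. By (7), $w(Y_j)\le20bH$ except with probability $M_{\min}^q$. Hence $\mathbb Ew(Y_j)^q\le(30bH)^q$. Expand $\mathbb E\hat\xi^{\otimes q}$ as an average over the $B^q$ tuples of block indices. By Hölder's inequality, each term has norm at most $(CbH)^q$.

Suppose one index differs by at least two from all the others. Its block is then at least $\ell$ steps from the earlier and later blocks of the tuple. The joint law of these three groups is within $2\cdot2^{-\lfloor\ell/t_0\rfloor}$ in total variation of the product of their laws. Under the product law, the term vanishes. Its norm is therefore at most
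$$4\cdot2^{-\lfloor\ell/t_0\rfloor}(20bH/M_{\min})^q\le(bH/B)^q.$$

For any other tuple, take a maximal set of its values at mutual distance at least three. This set has at most $q/2$ elements, and every index is within distance two of it. There are thus at most $\binom B{q/2}(5q/2)^q\le(CBq)^{q/2}$ such tuples.

The moment condition follows with $\sigma=CbH/\sqrt B$. Since $B\ge cN/(t_0L^3)$, the hypothesis on $N$ gives $\sigma\le cr/L_1$.

*Identifying the run.* Let $z$ be the solution given by Proposition 3.2. The policy $\pi_t(z)$ depends only on $z_0,\dots,z_{t-1}$, and $Q_t(z)$ is an invertible affine function of $z_t$. So $I-\hat\xi F'(z)$ is block triangular, and its diagonal blocks are invertible. This means that (3), with policy $\pi_t(z)$, has the unique solution $Q_t(z)$. By induction on $t$, the policies $\pi_t(z)$ are real and are those of Algorithm 1.

Proposition 3.1 now gives the first conclusion. The performance difference identity and (8) give
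$$\|V^{\pi_t}-V_t^\circ\|\le H\|\langle\pi_t-\pi_t^\circ,A_t^\circ\rangle\|\le\tfrac3{10}\|V^*-V_t^\circ\|,$$
which proves the second. ∎

## Appendix C. Overfitting

In this appendix, constants may depend on $\gamma,n,\bar c$, and $m$ is sufficiently large.

### C.1 Proof of Proposition 3.3

A dot denotes a one-step increment divided by the time step. The quantities below change by $\mathcal O(m^2\eta)$ per step, which is negligible compared with the margins in Steps 3 and 4. Write $\varphi_-=\varphi(-\infty)\in\{-1,0\}$.

*Step 1: The clock.* Assign to the clock the expression $x=\tau-B_{\rm c}$. Let $x^*$ solve $J_{\rm c}\varphi(x^*)=1$. In each of the three cases, direct calculation gives $w:=|x^*|\in[1/2,2]$, and $J_{\rm c}\varphi'\ge1/10$ between $0$ and $2x^*$. We claim that
$$|x-x^*|\le d(\tau)+20\eta(1+\tau),\qquad d(\tau)=we^{-\tau/10}.\tag{9}$$

Since $|\dot x|\le5$, this holds for $\tau\le2\eta$. Later, suppose $|x-x^*|\ge d(\tau)+\eta(1+\tau)$. By (6), the next step moves $x$ toward $x^*$ by at least $h_1d(\tau)/10$, with overshoot at most $5\eta$. In the opposite case, a step of size at most $5\eta$ preserves (9). The claim follows by induction.

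For $m\le\ell\le2m^3$, define the expression $\langle\ell\rangle=(\tau-\ell|x|)_+$. Then
$$|\langle\ell\rangle-(\tau-\ell w)_+|\le Cm^3\eta(1+\tau).\tag{10}$$
For $\tau\le\ell w/2$, this follows from (9) and the concavity bound $\ell w(1-e^{-\tau/10})\ge\tau$. For larger $\tau$, it follows from $d(\tau)\le2e^{-m/40}$.

*Step 2: The program.* Let $\ell_j=jm^2$, $\ell_*=(m+1)m^2$ and $\kappa=1/(4\ell_*)$. Define
$$\chi_j=\langle\ell_j\rangle-2\langle\ell_j+2\rangle+\langle\ell_j+4\rangle,\qquad\iota=\langle m\rangle-\langle m+1\rangle,$$
$$y=Z+B_{\rm r}-\tau,\qquad\operatorname{clip}(v)=\max\big(-\langle\ell_*\rangle,\min(v,\langle\ell_*\rangle)\big).$$
The remaining switches have the following *drives* $f$:
$$\begin{aligned}\text{regulator:}&\quad(-y)_+,\\ \text{probe }j:&\quad\chi_j+\operatorname{clip}(B_j-3\kappa\tau),\\ \text{memory }j:&\quad\min\big(\chi_j,(y-\iota)_+\big)+\operatorname{clip}(B_j-\kappa\tau).\end{aligned}$$
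The regulator makes $y$ behave like the classical CUSUM statistic. Let $\varepsilon_0=m^{-10}$. We take $F=\varepsilon_0^{-3}f$ for sampled critics, and $F=\varepsilon_0^{-3}(f-\varepsilon_0\tau/2)$ for expected critics.

From now on, measure time and registers in units of $w$. Let $f^0$ be the drive with each $\langle\ell\rangle$ replaced by $(\tau-\ell)_+$. In $f^0$, the function $\chi_j$ is a tent of height $2$ on the *test interval* $[\ell_j,\ell_j+4]$. Also, $\iota=1$ on every test interval, and the clipped terms vanish until $\ell_*$. By (6) and (10), the following rules hold for $\tau\ge\varepsilon_0$:

- If $f^0\ge\varepsilon_0(1+\tau)$, then $\varphi\ge1-\varepsilon_0$. We say the switch is *on*.
- If $f^0\le-\varepsilon_0(1+\tau)$, then $\varphi\le\varphi_-+\varepsilon_0$. We say it is *off*.
- While $\tau\le2m^3$, $f^0\ge0$ implies $\varphi\ge-\varepsilon_0$, and $f^0=0$ implies $|\varphi|\le\varepsilon_0$.

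*Step 3: Testing.* At time $\varepsilon_0$ we have $|y|\le1/2$. Outside the test intervals and before $\ell_*$, we have $|\dot Z|\le m^2\varepsilon_0$. At such times, $\dot y\le-1/2$ if $y\ge0$, and $\dot y\ge1$ if $y\le-1/4$. During a test, $|\dot y|\le m+6$. Tests are separated by $m^2-4$ time units, so $|y|\le1/2$ at the start of every test.

Suppose $g_j\le0$. During test $j$, we have $\dot y<0$ whenever $y\ge0$, so $y\le1$ throughout. The drive of memory $j$ is therefore zero up to time $\ell_*$. Hence $|B_j|\le m^{-5}$ at that time.

Call $j$ *good* if $g_j,J_j\ge3$. For good $j$, we have $\dot y\ge-1.1$ throughout test $j$. Except in its first and last $m^{-6}$ time units, probe $j$ is on and $\dot y\ge1.9$. So $y\ge2$ on $[\ell_j+2,\ell_j+3]$, and memory $j$ is on during this interval. Hence $B_j\ge2$ at time $\ell_*$.

*Step 4: Persistence.* Between $\ell_*$ and $\ell'=\ell_*+m^{-6}$, each $B_j$ changes by at most $2m^{-5}$. After $\ell'$, both $\tau-\ell_*$ and $\kappa\tau/4$ exceed $\varepsilon_0(1+\tau)$.

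For good $j$, the inequality $B_j\ge4\kappa\tau$ holds at $\ell'$. While it holds, memory $j$ is on and $\dot B_j\ge2$. It therefore holds forever, and probe $j$ stays on.

For $g_j\le0$, we claim that $B_j\le2\kappa\tau$ forever.

- If $J_j\ge0$, the stronger inequality $B_j\le\kappa\tau/2$ persists. It keeps the memory off, so $\dot B_j\le m\varepsilon_0\le\kappa/2$.
- If $J_j<0$, the memory is on whenever $B_j\ge3\kappa\tau/2$, and then $B_j$ decreases.

This proves the claim, so probe $j$ stays off.

Every index with $g_j>0$ satisfies $g_j(\varphi-\varphi_-)\ge0$. Consequently, after $\ell'$,
$$\dot Z=\varphi_-\sum_jg_j+\sum_jg_j\big(\varphi(\vartheta_{\text{probe }j})-\varphi_-\big)\ge-m^{3/4}-m^2\varepsilon_0+3(1-\varepsilon_0)c_0m\ge2c_0m.$$
Before $\ell'$, we have $|\dot Z|\le m^2$. Hence $Z\ge c_0m\tau$ for $\tau\ge m^5$. Returning to the original units proves the proposition. ∎

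### C.2 Construction of the MDP

The actions are $1$ and $2$, and there are two types of states.

- At a *link*, action 1 follows a prescribed distribution. Action 2 is a *reset* to a uniformly random state.
- At a *fork*, both actions follow prescribed distributions over links.

The rewards combine potential-based shaping [15] with a small perturbation:
$$R(s,a)=\Phi(s)-\gamma(P\Phi)(s,a)+\tilde r(s,a)/\sqrt N.$$
Resets have $\tilde r=-\Lambda$. All other pairs have $\tilde r=0$ unless stated otherwise. When describing links, we give only action 1.

*Basic states.* Three links $o,o_+,o_-$ lead to $o$. A *time link* leads to $o$ and has $\tilde r=1$.

*Ports.* Each switch is a fork. Each register has a link called its *port*. The port of $B_{\rm c}$, $B_{\rm r}$ or $B_j$ leads to the corresponding switch. The port of $Z$, called the *hub*, leads to a uniformly random probe. A chain of links leads into each port. Its length is $n$ for a memory port, and $n+\lceil\log_2|\mathcal S|\rceil$ for the other three ports. A *port pair* is a port together with action 1.

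*Expressions.* Write each expression of Proposition 3.3 as $F^+-F^-$, where $F^\pm$ use only sums, maxima and nonnegative coefficients. This is possible because
$$\max(f_1-f_2,\,f_3-f_4)=\max(f_1+f_4,\,f_3+f_2)-(f_2+f_4).$$
Each subexpression is assigned a link, called its *carrier*, and a *scale* $\omega$, as follows.

- The link $o$ carries $0$, and the time link carries $\tau$, both with scale $1$.
- The top of a chain of length $l$ carries its register with scale $\gamma^l$. For $Z$, the scale is $\gamma^l/\sqrt m$.
- Suppose $f_1,f_2$ have scales $\omega_1,\omega_2$. The carrier of $\lambda_1f_1+\lambda_2f_2$ moves to the carrier of $f_k$ with probability $\omega\lambda_k/(\gamma\omega_k)$, and otherwise to $o$.
- The carrier of $\max(f_1,f_2)$ leads to a fork. Action $k$ of this fork moves to the carrier of $f_k$ with probability $\omega/(\gamma^2\omega_k)$, and otherwise to $o$.

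Each new scale is chosen small enough that these are probability distributions. All scales can be kept in $[\omega_0,1]$, where $\omega_0=m^{-C}$. Carriers made by the last two rules are not shared between switches.

*Switches.* Let $\omega^\pm$ be the scales of $F^\pm$. Action 1 moves to the carrier of $F^+$ with probability $\alpha/(\gamma\omega^+)$, and otherwise to $o_+$ or $o_-$ with equal probabilities. Action 2 moves to the carrier of $F^-$ with probability $\alpha/(\gamma\omega^-)$, and otherwise to $o$.

*The decision state.* At a fork $v$, action 1 leads to the hub and has $\tilde r=-\gamma c_0\sqrt m/2$. Action 2 leads to $o$.

*The potential.* For sampled critics, $\Phi=1/4$ at the switches. For expected critics, $\Phi(o_\pm)=\pm1/4$. In both cases, $\Phi=0$ elsewhere.

The full MDP has $k_0$ copies of this construction, connected only through resets. The constants $c_0$ and $k_0$ are fixed in Section C.3. Take $m=\lfloor|\mathcal S|/(Ck_0)\rfloor$, and pad with links leading to $o$, so that at least half of all states are links. Let $\mu$ be uniform on the $k_0$ decision states.

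The behavior policy takes action 1 with probability $p$ at ports, and with probability $1/2$ elsewhere. The parameters are chosen in the following order:
$$E=m^{n+3},\qquad\alpha=\frac{\eta\,\omega_0^2}{mE},\qquad\Lambda=\frac E\alpha,\qquad p=\begin{cases}1/2,&n=1,\\ \alpha^4/E^2,&n\ge2.\end{cases}$$
These parameters and the transition probabilities do not depend on $K$ or $\beta$.

**Lemma C.1.** *We have $t_{\rm mix}\le C$ and $\mu_b\ge1/(8|\mathcal S|)$. Every port has $\mu_b\le C/|\mathcal S|$. These constants do not depend on $k_0$.*

*Proof.* From any state, the second action is a reset with probability at least $1/8$. So the two-step kernel dominates $1/8$ times the uniform law. This proves the first two claims.

Along a chain, the mass of a link is at most half the mass of its predecessor plus $1/|\mathcal S|$. Also, $\mu_b(v)\le1/|\mathcal S|$. This handles the three ports with long chains.

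Finally, group together probe $j$, memory $j$, their private states, and the port and chain of $B_j$. This set has bounded size and is entered only by a reset or from the hub. Such arrivals occur at rate $\mathcal O(1/|\mathcal S|)$, and the expected time to the next reset is bounded. The set therefore has mass $\mathcal O(1/|\mathcal S|)$. ∎

It follows that $M_{\min}\asymp p/|\mathcal S|$. Port pairs satisfy $KM(i)\asymp N$, and all other pairs satisfy $KM(i)\ge cN/p$. By increasing the exponent in $K\ge|\mathcal S|^C$, we may assume that $N$ exceeds any fixed power of $m$.

### C.3 The Noise of the Critic

Let $q^\pi=\sqrt N(\hat Q^\pi-\Phi)$. By Lemma 3.1, whenever (1) is nonsingular,
$$q^\pi=\tilde r+\gamma P_\pi q^\pi+e^\pi,\qquad e^\pi=\sqrt N\,G_\pi\zeta(\pi,\hat Q^\pi).\tag{11}$$
For a positive policy, let $\vartheta=\log(\pi(1|s)/\pi(2|s))$ at each switch $s$. Let $\varrho(\pi)$ be the maximum of $\pi(2|s)/\pi(1|s)$ over links.

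**Lemma C.2.** *There are constants $c_0,k_0$ and random gains, not depending on the policy, such that the following hold with probability at least $0.9$.*

1. *Some copy satisfies (G1) and (G2).*
2. *For every positive $\pi$, system (1) is nonsingular, $\|q^\pi\|\le C\Lambda$, and $\|e^\pi\|\le CE$.*
3. *At every non-reset pair, $e^\pi=\bar e^\pi+\mathcal O(\alpha^2+E\varrho(\pi))$. Here $\bar e^\pi=m^{-1/2}\sum_jg_j\varphi(\vartheta_{\text{probe }j})$ at a hub pair, $\bar e^\pi=J\varphi(\vartheta)$ at any other port pair, and $\bar e^\pi=0$ elsewhere.*

*Proof.* Since the mixing time is bounded, $\operatorname{Var}\hat\nu(x)\le C\nu(x)/K$. At most $(2|\mathcal S|)^n$ windows start at each pair. By Markov's inequality, with probability $1-o(1)$,
$$\frac1{M(i)}\sum_{x\text{ starting at }i}|\hat\nu(x)-\nu(x)|\le\frac{E}{\sqrt{KM(i)}}\qquad\text{for all }i.\tag{12}$$

*The leading term.* Write $D(\pi,\Phi+q/\sqrt N;x)=D^0+D^1/\sqrt N$, where $D^0$ is obtained by setting $q=\tilde r=0$. The temporal differences in $D^0$ are
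$$\gamma\big(\rho_\pi(s',a')\Phi(s')-P\Phi(s,a)\big)\quad\text{or}\quad\gamma\big(\Phi(s')-P\Phi(s,a)\big),$$
for sampled and expected critics respectively. Since $\rho_\pi\le2$ at switches, $|D^0|\le C$. Also, $|D^1|\le C(\Lambda+\|q\|)/p$.

By (12), the linear part of $\zeta(\pi,\cdot)$ has norm at most $CE/(p\sqrt N)$. For large $N$, equation (11) is therefore a contraction in $q$. This proves part 2. It also shows that $D^1$ contributes $\mathcal O(\alpha^2)$ to $e^\pi$.

Apart from resets, the displayed differences are nonzero only at port pairs for sampled critics, and only at action 1 of a switch for expected critics.

*Non-port pairs.* If $n=1$, then $G_\pi=I$, and $D^0=0$ at every pair that is neither a port pair nor a reset. If $n\ge2$, then (12) gives $\sqrt N|\zeta|=\mathcal O(E\sqrt p+\alpha^2)=\mathcal O(\alpha^2)$ at every non-port pair. Each row of $\mathcal K_\pi$ puts mass at most $\bar cp$ on port pairs, so $\sqrt N\|\mathcal K_\pi\zeta\|=\mathcal O(\alpha^2)$. Since
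$$G_\pi-I=-G_\pi(\mathcal K_\pi+\dots+\mathcal K_\pi^{n-1}),$$
we may replace $G_\pi$ by $I$ at a cost of $\mathcal O(\alpha^2)$ at every pair.

*Port pairs.* A window starting at a port pair next visits a switch. Because of the chains, it cannot reach another port without a reset. Any term of $D^0$ at or after a reset contains a trace of size at most $2\varrho(\pi)$. Hence
$$D^0=Y\varphi(\vartheta)+\mathcal O(\varrho(\pi)),$$
where $\vartheta$ belongs to the visited switch. For sampled critics, $Y=\gamma/4$ if action 1 is taken at the switch, and $Y=-\gamma/4$ otherwise. For expected critics, $Y=\gamma^2\Phi(s_2)$. Given the switch, $Y$ has mean zero and variance in $[c,C]$.

Generate the trajectory by attaching an independent i.i.d. list to each port pair. An entry specifies the switch, the action taken there, and the next state. Each use of the pair consumes one entry. If pair $i$ starts $N_i$ windows, its leading noise is
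$$\frac{\sqrt N}{KM(i)}\sum_{k\le N_i}Y_k\,\varphi(\vartheta_{\text{switch of entry }k}).$$

For a port other than a hub, define
$$J=\frac{\sqrt N}{KM(i)}\sum_{k\le\lfloor KM(i)\rfloor}Y_k.$$
For a hub, define $g_j$ as $\sqrt m$ times the same expression, restricted to entries that visit probe $j$.

By (12), $|N_i-KM(i)|\le E\sqrt{KM(i)}$. Apply Kolmogorov's maximal inequality to each of the $\mathcal O(m)$ sums. With probability $1-o(1)$, replacing $N_i$ by $\lfloor KM(i)\rfloor$ changes each port's noise by at most $Cm^2\sqrt E\,N^{-1/4}\le\alpha^2$, for all policies. This proves part 3.

*The gains.* Gains of different ports are independent, and every gain has variance in $[c,C]$. Also, $\operatorname{Var}\sum_jg_j\le Cm$. Chebyshev's inequality gives (G2) in all copies with probability $1-o(1)$.

The Berry–Esseen error for each gain is $\mathcal O(\sqrt{m/N})$. So there is a constant $c_0>0$ such that each $j$ is good with probability at least $2c_0$. The number of good indices is at most $m$ and has mean at least $2c_0m$. It is therefore at least $c_0m$ with probability at least $c_0$. Independently, $J_{\rm c},J_{\rm r}\in[3,4]$ with probability bounded below.

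The copies thus satisfy (G1) independently, each with probability at least a constant that does not depend on $k_0$. A large constant $k_0$ gives part 1. ∎

### C.4 Proof of Theorem 2.2

We work on the event of Lemma C.2, which does not depend on $\beta$. Let $h=\beta/\sqrt N\le N^{-1/4}$ and $u=th$. Define
$$\theta_t=h\sum_{k<t}q^{\pi_k},\qquad\mathcal V_t=h\sum_{k<t}\langle\pi_k,q^{\pi_k}\rangle,\qquad\mathcal E_t=h\sum_{k<t}e^{\pi_k}.$$
Since $\Phi$ does not depend on the action, $\pi_t=\operatorname{softmax}(\theta_t)$. Define the registers by (5), using $h_1=\alpha h$ and the actual log-odds of the switches. Thus $\tau=\alpha u$.

*Step 1: Cumulative Bellman equations.* Summing (11) gives
$$\theta_t=u\tilde r+\mathcal E_t+\gamma P\mathcal V_t.\tag{13}$$
By Hoeffding's lemma, the increment of $\log\sum_ae^{\theta_k(s,a)}$ is $h\langle\pi_k,q^{\pi_k}\rangle(s)+\mathcal O(h^2\Lambda^2)$. For large $N$ we have $h\Lambda^2\le\alpha^2$, and hence
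$$\mathcal V_t(s)=\log\frac{e^{\theta_t(s,1)}+e^{\theta_t(s,2)}}2+\mathcal O(\alpha\tau).\tag{14}$$

*Step 2: Resets become negligible.* We have $\tilde r\le1$, and every state has an action with $\tilde r\ge-\sqrt m$. So (13) and (14) give $\|\mathcal V_t\|\le C(1+Eu)$. At each link, it follows that $\theta_t(s,2)-\theta_t(s,1)\le C-\Lambda u/2$. Therefore
$$\varrho(\pi_t)\le Ce^{-\Lambda u/2},\qquad h\sum_{k\ge0}E\varrho(\pi_k)\le C\alpha .$$

By Lemma C.2, up to an error $\mathcal O(\alpha(1+\tau))$, the value of $\mathcal E_t$ is $Z/(\alpha\sqrt m)$ at a hub pair, $B/\alpha$ at any other port pair, and zero at the remaining non-reset pairs. At a link, (14) becomes
$$\mathcal V_t(s)=\theta_t(s,1)-\log2+\mathcal O(\varrho(\pi_t)+\alpha\tau).$$
In particular,
$$\mathcal V_t(o)=\mathcal O(1+\tau),\qquad\mathcal V_t(o_\pm)-\mathcal V_t(o)=\mathcal O\big(\alpha(1+\tau)+\varrho(\pi_t)\big).\tag{15}$$

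*Step 3: The algorithm runs the circuit.* Put $\Xi=(E/\omega_0)(1+\tau)$. A switch moves outside $\{o,o_+,o_-\}$ with probability $\mathcal O(\alpha/\omega_0)$. Since $\|\mathcal V_t\|\le C(1+Eu)$, this gives $\mathcal V_t=\mathcal O(\Xi)$ at every switch. Consequently,
$$\mathcal V_t(\text{hub})=\frac{Z}{\alpha\sqrt m}+\mathcal O(\Xi),\qquad\mathcal V_t(\text{port of }B)=\frac B\alpha+\mathcal O(\Xi).\tag{16}$$

By (13) and (14), links compute discounted averages and forks compute maxima, each with error $\mathcal O(\Xi)$. Errors along a chain sum geometrically. By induction on the expression, a carrier of $f$ with scale $\omega$ satisfies
$$\mathcal V_t=\frac\omega\alpha\,f(\tau,\text{registers})+\mathcal O(\Xi).$$

Now subtract the two equations (13) at a switch, and use (15). We obtain
$$\vartheta(t)=F^+-F^-+\mathcal O\Big(\frac{\alpha E}{\omega_0^2}(1+\tau)+\varrho(\pi_t)\Big).$$
Here $\alpha E/\omega_0^2=\eta/m$. For $\tau\ge\eta$, we also have $\varrho(\pi_t)\le Ce^{-\Lambda\eta/(2\alpha)}\le\eta/m$. So (6) holds. In a copy satisfying (G1) and (G2), Proposition 3.3 gives $Z\ge c_0m\tau$ for all $\tau\ge2m^5$.

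*Step 4: The actor takes the wrong action.* At the decision state of this copy, (13), (15) and (16) give, for $\tau\ge2m^5$,
$$\theta_t(v,1)-\theta_t(v,2)\ge\frac{\gamma c_0\sqrt m}{2\alpha}\,\tau-C\Xi>0.$$
Hence $\pi_t(1|v)\ge1/2$ whenever $\beta t\ge2m^5\sqrt N/\alpha$. The factor $2m^5/\alpha$ is at most $|\mathcal S|^C$.

In the true MDP, the shaping terms telescope and $\Phi(v)=0$. Moving to $o$ and staying there shows that $V^*(v)\ge0$. Since $\tilde r\le1$, we also have
$$Q^*(v,1)\le\frac{H-\gamma c_0\sqrt m/2}{\sqrt N}.$$
Therefore
$$V^*(\mu)-V^{\pi_t}(\mu)\ge\frac{\pi_t(1|v)}{k_0}\big(V^*(v)-Q^*(v,1)\big)\ge c\sqrt{\frac{|\mathcal S|}{N}}.$$

Finally, when $n=1$ we have $p=1/2$. The behavior policy is then uniform, and Lemma C.1 gives $M_{\min}\ge1/(16|\mathcal S|)$. ∎
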